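# How Far into the Tail Are Stochastic Approximation Iterates Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements about stochastic approximation (SA) concern rare events, whereas the known Gaussian approximations of its iterates control an error on average. We prove an approximation that holds almost surely. Consider nonlinear SA in $\mathbb R^d$ with Markovian, sub-exponential noise, whose operator is linear at its root up to a quadratic error. We couple the rescaled iterate $y_k$ with a standard Gaussian vector $Z$ so that $\|y_k-\Sigma_k^{1/2}Z\|\le C\sqrt{\alpha_k}(1+\|Z\|)^2$ whenever $\|Z\|\le cR_k$. Here $\alpha_k$ is the step-size and $\Sigma_k$ is defined recursively. Consequently, the probability of leaving a convex set agrees with its Gaussian value up to an optimal relative error, down to exponentially small probabilities. The radius $R_k$ is $\alpha_k^{-1/2}$ for constant step-sizes and for Q-learning. With unbounded multiplicative noise and $\alpha_k\asymp k^{-\xi}$, $0<\xi<1$, it is $k^{\min(\xi,1-\xi^2)/2}$, which has a phase transition at $\xi=(\sqrt5-1)/2$. Matching lower bounds show that the error and the transition are sharp.

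The main tool is a multivariate version of Tusnády's inequality that needs no density and tolerates nonlinear perturbations. We build a preliminary coupling along the Ornstein–Uhlenbeck (O-U) flow, and then remove its large displacements by a matching argument.

## 1 Introduction

Stochastic approximation [RM51] seeks the root $x^*$ of an operator $F:\mathbb R^d\to\mathbb R^d$ through the iteration
$$x_{k+1}=x_k+\alpha_kH(x_k,w_k),\tag{1}$$
where $\{w_k\}$ is a data stream and $H(x,w_k)$ has long-run mean $F(x)$. Stochastic gradient descent (SGD), temporal-difference learning and Q-learning all have this form. Classically, $y_k=(x_k-x^*)/\sqrt{\alpha_k}$ has a Gaussian limit [Fab68].

Haque, Wang, Zhang and Maguluri [HWZM26] showed that $y_k$ is within Wasserstein-1 distance $\tilde{\mathcal O}(\sqrt{\alpha_k})$ of a Gaussian with time-varying covariance. Their purpose was to obtain tail bounds. The resulting bound compares the tail at level $a$ with the Gaussian tail up to an additive error $\tilde{\mathcal O}(\alpha_k^{1/4})/a$. This error exceeds the Gaussian tail itself once $a$ is of order $\sqrt{\log(1/\alpha_k)}$. They left the optimal decay open, and pointed to the sub-Gaussian decay known for independent sums [AM22]. We therefore ask:

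> *For how rare an event does the Gaussian give the right probability, and with what relative error?*

### 1.1 Quantile Coupling and Normality of Stochastic Approximation

For a sum $S_n$ of $n$ fair signs, Tusnády's inequality (see [MZ12]) answers such questions. It provides a standard normal $Z$ with
$$|S_n/\sqrt n-Z|\le(2+Z^2/4)/\sqrt n\quad\text{almost surely.}$$
This one inequality contains the Berry–Esseen bound, the sharp Wasserstein-$p$ bounds and Cramér's moderate deviation estimate.

We prove its analogue for (1). There are two obstacles. First, quantiles are not available in $\mathbb R^d$, and conditional quantiles call for a smooth law, while $y_k$ may be discrete. Second, $y_k$ is not a sum. Its nonlinear remainder depends on the whole trajectory, and can be large even when $y_k$ is small.

### 1.2 Main Contributions

**Almost sure Gaussian approximation:** Theorem 4.1 is a Tusnády inequality for the last iterate of nonlinear SA with Markovian noise. It covers constant and diminishing step-sizes, and requires differentiability of $F$ only at $x^*$.

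**Optimal tail deviations:** Corollary 4.2 bounds the relative error of the Gaussian approximation uniformly over complements of convex sets, and Proposition 4.4 gives a matching lower bound. This settles the tail problem of [HWZM26] for sub-exponential noise. Corollary 4.3 gives Wasserstein-$p$ bounds that are sharp in both $p$ and $k$.

**A phase transition in the tail:** When the multiplicative noise is unbounded and the step-size decays quickly, the first few iterations limit how far the Gaussian tail extends. We find the exact order of this limit.

**A multivariate Tusnády inequality:** Theorem 6.1 applies to perturbations of any random vector with a suitably bounded cumulant function, including lattice and singular ones.

## 2 Related Literature

**Gaussian approximation of the last iterate:** The closest works are [HWZM26], Kong and Srikant [KS26], and Zhang and Xie [ZX26]. The last of these proves the sharp Wasserstein-$p$ rate under Markovian noise for each fixed $p$, and leaves the dependence of the SA bound on $p$ for future work. A bound for fixed $p$ controls probabilities only up to an additive error polynomial in $\alpha_k$. See also [WWN+26] for constant step-sizes and [CQZ26] for Berry–Esseen bounds. The results of [HWZM26, ZX26] need only finitely many moments of the noise, while ours need exponential moments.

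**Tail bounds:** Chen, Maguluri and Zubeldia [CMZ25] prove concentration inequalities for contractive SA, and show that multiplicative noise can destroy sub-Gaussian tails. Large deviations for the Robbins–Monro process go back to [Woo72]. The paper [NSN26] derives Cramér-type results for SGD from moderate deviations of scalar martingales, following work on empirical averages. For sums, [AM22, FK23] pass from Wasserstein-$p$ bounds to tail bounds.

**Quantile coupling:** One-dimensional couplings are developed in [KMT75, MZ12]. Einmahl [Ein89] and Zaitsev [Zai98] use conditional quantile estimates in $\mathbb R^d$ for smooth or smoothed laws. We are not aware of an earlier almost sure bound of optimal order for general multivariate laws.

**Techniques:** Transport along the O-U flow comes from [OV00, KM12], and was applied to central limit theorems in [Bon20, FK23]. Obtaining bounded displacement from boundary estimates and the marriage theorem is an idea of [Lac92, ST10]. Controlling a nonlinear remainder jointly with small-ball probabilities is in the spirit of [CS07]. We also use the Poisson equation as in [BMP90], and perturbation of Markov kernels as in [Nag57].

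## 3 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\mathcal W_p$ for the Wasserstein-$p$ distance. The vector $Z$ is standard Gaussian with density $\varphi$, and $\bar\Phi$ is the scalar Gaussian tail.

The point $x_0$ is deterministic. The sequence $\{w_k\}_{k\ge-1}$ is a Markov chain on a standard Borel space, with kernel $P$, stationary law $\pi$ and arbitrary initial law. We set
$$F(x)=\int H(x,w)\,\pi(dw),\qquad b(w)=H(x^*,w),\qquad\mathcal F_k=\sigma(w_{-1},\dots,w_{k-1}).$$

**Assumption 3.1.** We have $F(x^*)=0$, and there are $\kappa,\gamma>0$ such that all solutions of $\dot X=F(X)$ satisfy $\|X(t)-x^*\|\le\kappa e^{-\gamma t}\|X(0)-x^*\|$.

*Remark.* The Lyapunov condition of [HWZM26] implies this, with the same $\gamma$.

**Assumption 3.2.** For some matrix $J$, some $\delta\in(0,1]$ and some $C_r$, we have $\|F(x)-J(x-x^*)\|\le C_r\|x-x^*\|^{1+\delta}$ near $x^*$.

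**Assumption 3.3.** The noise satisfies the following conditions.

1. For some $C_0$ and $\rho_0<1$, $\sup_w\|P^n(w,\cdot)-\pi\|_{TV}\le C_0\rho_0^n$.
2. There are a function $L\ge1$ and a constant $L_0$ such that
$$\|b(w)\|\le L(w),\qquad\|H(x,w)-H(x',w)\|\le L(w)\|x-x'\|,\qquad\sup_w\int e^{L(w')/L_0}P(w,dw')\le2.$$
3. With $\Sigma_b=\lim_nn^{-1}\mathrm{Cov}\big(\sum_{j<n}b(w_j)\big)$, the matrix $\int_0^\infty e^{sJ}\Sigma_be^{sJ^T}ds$ is positive definite.

*Remark.* The noise may be discrete, and $\Sigma_b$ may be singular.

**Assumption 3.4.** The step-size is $\alpha_k=\alpha/(k+K)^\xi\le1$, with $K\ge1$ and $\xi\in[0,1]$. If $\xi=1$, then $\alpha\gamma>1$.

Positive constants $c,C$ may change from line to line. They depend on the problem, including $d$ and $x_0$. If $\xi>0$ they also depend on $(\alpha,K,\xi)$. They never depend on $k$, and if $\xi=0$ they do not depend on $\alpha$.

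We say that $k$ is *past the burn-in* in either of two cases:

- $\xi=0$, $\alpha\le c$ and $k\ge C\alpha^{-1}\log(1/\alpha)$;
- $\xi>0$ and $k\ge C$.

## 4 Almost Sure Normality of Stochastic Approximation

Define $\Sigma_0=0$ and
$$\Sigma_{k+1}=\frac{\alpha_k}{\alpha_{k+1}}\Big[(I+\alpha_kJ)\Sigma_k(I+\alpha_kJ)^T+\alpha_k\Sigma_b\Big].\tag{2}$$
Apart from the initial value, this is the covariance recursion of [HWZM26] with the ratio $\alpha_k/\alpha_{k+1}$ left unexpanded.

Call the iteration *tame* if at least one of the following holds:

- $\xi=0$;
- the iterates are bounded by a deterministic constant;
- $\xi<1$ and the Lipschitz constant of $H(\cdot,w)$ is bounded in $w$.

With $t_k=\sum_{j<k}\alpha_j$, set
$$R_k=\begin{cases}\alpha_k^{-1/2}&\text{if the iteration is tame,}\\ \min\big(\alpha_k^{-1/2},\,t_k^{(1+\xi)/2}\big)&\text{otherwise.}\end{cases}$$
The following theorem is proved in Appendix A.2.

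**Theorem 4.1.** *Under Assumptions 3.1–3.4, for every $k$ past the burn-in there is a coupling of $y_k$ and $Z$ such that, almost surely,*
$$\|y_k-\Sigma_k^{1/2}Z\|\le C\alpha_k^{\delta/2}(1+\|Z\|)^{1+\delta}\qquad\text{whenever }\|Z\|\le cR_k.\tag{3}$$

There is no logarithmic factor in (3), and no exceptional event inside the ball. The radius $\alpha_k^{-1/2}$ is the natural limit. At that radius $x_k-x^*$ is of order one, and the error in (3) is as large as $Z$.

Exponential moments are necessary. Take $\xi=0$ and $H=F+b$ with i.i.d. noise. Then (3) gives $\mathbb P(\|x_k-x^*\|>C)\le Ce^{-c/\alpha}$. Since $\alpha b(w_k)=x_{k+1}-x_k-\alpha F(x_k)$, it follows that $\mathbb P(\|b(w_0)\|>C/\alpha)\le Ce^{-c/\alpha}$ for all small $\alpha$.

### 4.1 Relative error of tail probabilities

The next two corollaries are proved in Appendix A.3.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mathcal C\ne\mathbb R^d$ be a nonempty closed convex set, and let $a=\inf\{\|\Sigma_k^{-1/2}v\|:v\notin\mathcal C\}$. If $a\le cR_k$, then*
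$$\left|\log\frac{\mathbb P(y_k\notin\mathcal C)}{\mathbb P(\Sigma_k^{1/2}Z\notin\mathcal C)}\right|\le C\alpha_k^{\delta/2}(1+a)^{2+\delta}.\tag{4}$$

For a unit vector $u$, put $\sigma^2=u^T\Sigma_ku$. Applied to a half-space, (4) gives
$$\big|\mathbb P(\langle y_k,u\rangle>\sigma a)-\bar\Phi(a)\big|\le C\alpha_k^{\delta/2}(1+a)^{1+\delta}e^{-a^2/2}$$
for $0\le a\le\min(cR_k,\alpha_k^{-\delta/(4+2\delta)})$. On the whole range $0\le a\le cR_k$, it gives the bound $C\alpha_k^{\delta/2}e^{-a^2/4}$. The corresponding error in [HWZM26] is $\tilde{\mathcal O}(\alpha_k^{\delta/4})/a$.

### 4.2 Wasserstein distances of growing order

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose that the iteration is tame. Then*
$$\mathcal W_p(y_k,\Sigma_k^{1/2}Z)\le C\alpha_k^{\delta/2}p^{(1+\delta)/2},\qquad1\le p\le c/\alpha_k.$$

For $\delta=1$ the bound is $Cp\sqrt{\alpha_k}$.

### 4.3 Lower bounds

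The following proposition is proved in Appendix A.4.

**Proposition 4.4.** *There are scalar problems with $x^*=0$, satisfying Assumptions 3.1–3.4, with the following properties for all $k$ past the burn-in.*

1. *Let $\xi=0$ and $\delta\in(0,1]$. For one such problem, whenever $1\le a\le\alpha^{-1/2}$ and $1\le p\le1/\alpha$,*
$$\log\frac{\mathbb P(y_k>\Sigma_k^{1/2}a)}{\bar\Phi(a)}\ge c\alpha^{\delta/2}a^{2+\delta},\qquad\mathcal W_p(y_k,\Sigma_k^{1/2}Z)\ge c\alpha^{\delta/2}p^{(1+\delta)/2}.$$
2. *Let $\xi\in(0,1]$. For least-squares SGD with Gaussian data,*
$$\mathbb P(|x_k|\ge e^{t_k})\ge\exp(-Ct_k^{1+\xi}).$$

Part 1 shows that both corollaries are sharp throughout their ranges, and hence so is the error in (3).

Part 2 shows that the second term in $R_k$ is needed. If (3) holds up to a radius $r\le\alpha_k^{-1/2}$, then $\mathbb P(|x_k|>C)\le2\bar\Phi(r)$, which forces $r^2\le Ct_k^{1+\xi}$. Without tameness, the optimal radius therefore has order
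$$k^{\xi/2}\ \ \text{for }0<\xi\le\tfrac{\sqrt5-1}2,\qquad k^{(1-\xi^2)/2}\ \ \text{for }\tfrac{\sqrt5-1}2\le\xi<1,\qquad\log k\ \ \text{for }\xi=1.$$
Beyond the transition, a faster decay of the step-size improves the approximation in the bulk but shortens the Gaussian part of the tail.

## 5 Applications

### 5.1 Asynchronous Q-learning

Consider a finite Markov decision process with discount factor $\lambda<1$, bounded rewards and a unique optimal action in each state. Suppose that the state-action chain of a fixed behavior policy is irreducible and aperiodic, with smallest stationary probability $\pi_{\min}$.

For Q-learning, $Q\mapsto Q+F(Q)$ is a sup-norm contraction with factor $1-(1-\lambda)\pi_{\min}$. Hence Assumption 3.1 holds with $\gamma=(1-\lambda)\pi_{\min}$. The operator is affine near $Q^*$, so $\delta=1$. The iterates are bounded, so the iteration is tame.

Suppose that Assumptions 3.3(3) and 3.4 hold, and let $\sigma^2=\max_i(\Sigma_k)_{ii}$. Past the burn-in, for $0\le a\le c\alpha_k^{-1/2}$,
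$$\mathbb P\big(\|Q_k-Q^*\|_\infty>\sqrt{\alpha_k}\,\sigma a\big)=\mathbb P\big(\|\Sigma_k^{1/2}Z\|_\infty>\sigma a\big)\,e^{\mathcal O(\sqrt{\alpha_k}(1+a)^3)}.$$

### 5.2 Stochastic Gradient Descent

For least squares with i.i.d. sub-Gaussian data $w=(g,v)$, we have $H(x,w)=g(v-\langle g,x\rangle)$. Assumptions 3.1–3.3 hold with $\delta=1$ when $\mathbb E[gg^T]$ and $\Sigma_b$ are positive definite. For $0<\xi<1$, the Gaussian tail thus has vanishing relative error whenever
$$a=o\big(k^{\min(\xi/6,\,(1-\xi^2)/2)}\big).$$

## 6 A Multivariate Tusnády Inequality and Its Connection to SA

Theorem 4.1 rests on the following general result, which is proved in Appendix A.1. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$.

**Theorem 6.1.** *Let $\delta\in(0,1]$, $B\ge1$, $\epsilon>0$ and $1\le R\le1/\epsilon$. Let $y,z$ be random vectors in $\mathbb R^d$ on one probability space, with $\mathbb Ez=0$ and $\mathrm{Cov}(z)=I$. Assume the following.*

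*(a) On the complex ball $\|\zeta\|<1/(B\epsilon)$ we have $\mathbb Ee^{\langle\zeta,z\rangle}=e^{\Lambda(\zeta)}$, where $\Lambda$ is analytic, $\Lambda(0)=0$ and $\|\nabla^3\Lambda\|\le B\epsilon$.*

*(b) For all $x\in\mathbb R^d$ and $1\le r\le R$,*
$$\mathbb P\big(\|y-z\|>B\epsilon^\delta r^{1+\delta},\ \|z-x\|\le\epsilon\big)\le B\epsilon^de^{-r^2}.$$

*There are $c,C$, depending only on $d,\delta,B$, with the following property. If $\epsilon\le c$ and $R^2\ge C\log(1/\epsilon)$, then $y$ and $Z$ can be coupled so that, almost surely,*
$$\|y-Z\|\le C\epsilon^\delta(1+\|Z\|)^{1+\delta}\qquad\text{whenever }\|Z\|\le cR.$$

Up to constants, (a) is the condition that defines Zaitsev's class $\mathcal A_d(\epsilon)$ [Zai98]. It holds with $\epsilon=n^{-1/2}$ for a standardized sum of $n$ i.i.d. vectors with an exponential moment. Taking $y=z$ then gives a Tusnády inequality in $\mathbb R^d$ for all such sums.

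For SA we take $\epsilon=\sqrt{\alpha_k}$ and let $z$ be the linearized iterate. This is a Markovian version of the discrete O-U process called DOUG in [HWZM26].

## 7 Proof Sketch

### 7.1 A preliminary coupling

We run the O-U semigroup from the law of $z$. After a time of order $\epsilon^2$, the added Gaussian noise has smoothed out any lattice structure. A saddle point computation then bounds the velocity field of the evolving density at each point. Following this field couples $y$ with a Gaussian. The displacement is usually as small as required, but it is unbounded.

### 7.2 Removing large displacements

By Strassen's theorem, it suffices to show that $y$ gives a small enlargement of any set $A$ at least the Gaussian mass of $A$. In the preliminary coupling, mass that leaves the enlargement must cross a thin shell around $A$. By (b), the mass making a long jump through a small piece of this shell is less than the Gaussian mass of that piece. The shell therefore makes up for all the loss.

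### 7.3 Handling the nonlinear remainder

Condition (b) asks that the remainder stay small even when $z$ is confined to a ball of probability about $\epsilon^d$. A direct moment bound would lose a factor that grows with $\log(1/\epsilon)$.

We instead split the remainder into windows that end when the remaining step-sizes sum to $e^{-m}$. The $m$-th piece has relative size about $e^{-m/2}$. The noise after it still spreads $z$ out, at a cost of $e^{Cm}$ in the small-ball probability. A moment of order $Cm$ absorbs this cost, and the resulting series converges.

## 8 Conclusion and Future Work

Under sub-exponential Markovian noise, the rescaled SA iterate equals a Gaussian vector up to an almost sure error of optimal order, on a ball of optimal radius. Three questions remain.

1. **Dimension:** Our constants are not explicit, and we have not tracked their dependence on $d$.
2. **Heavy tails:** With only three moments, as in [HWZM26], the tail deviation cannot be sub-Gaussian. We do not determine its exact polynomial decay.
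3. **Controlled noise:** We do not treat kernels $P$ that depend on the iterate.

## References

[AM22] M. Austern, L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922.

[BMP90] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[Bon20] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 2020.

[CMZ25] Z. Chen, S. T. Maguluri, M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.* 35, 2025.

[CQZ26] Z. Cai, Y. Qin, Z. Zhang. Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.

[CS07] L. H. Y. Chen, Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 2007.

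[Ein89] U. Einmahl. Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28, 1989.

[Ess68] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

[Fab68] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.

[FK23] X. Fang, Y. Koike. From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* 28, 2023.

[HWZM26] S. U. Haque, Z. Wang, Z. Zhang, S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

[KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.

[KMT75] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

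[KS26] S. T. Kong, R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.

[Lac92] M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.* 46, 1992.

[MZ12] D. M. Mason, H. H. Zhou. Quantile coupling inequalities and their applications. *Probab. Surv.* 9, 2012.

[Nag57] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2, 1957.

[NSN26] Normalized and self-normalized Cramér-type moderate deviations for stochastic gradient descent. arXiv:2612.07081.

[OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[RM51] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[ST10] M. Sodin, B. Tsirelson. Uniformly spread measures and vector fields. *J. Math. Sci.* 165, 2010.

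[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[Woo72] M. Woodroofe. Normal approximation and large deviations for the Robbins–Monro process. *Z. Wahrsch. Verw. Gebiete* 21, 1972.

[WWN+26] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

[Zai98] A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2, 1998.

[ZX26] Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

## Appendix A: Proof of the Main Results

We write $\mathbb B(x,r)$ for a Euclidean ball and use two classical results.

**Esseen's inequality** [Ess68]. For a probability measure $\nu$ on $\mathbb R^d$ with characteristic function $\hat\nu$, and for $T>0$,
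$$\sup_x\nu(\mathbb B(x,1/T))\le C_dT^{-d}\int_{\|\tau\|\le T}|\hat\nu(\tau)|\,d\tau.$$

**Strassen's theorem** [Str65]. Let $\mathcal R\subset\mathbb R^d\times\mathbb R^d$ be closed. Two probability measures $\nu,\nu'$ have a coupling supported in $\mathcal R$ if, for every compact $A$,
$$\nu(A)\le\nu'\{v':(v,v')\in\mathcal R\text{ for some }v\in A\}.$$

### A.1 Proof of Theorem 6.1

In this subsection constants depend only on $d,\delta,B$, and $\epsilon$ is small.

**Step 1: Tilted laws.** Put $c_1=1/(4B)$. By (a), $\|\nabla^2\Lambda-I\|\le1/2$ on the complex ball $\|\zeta\|\le2c_1/\epsilon$. For real $\theta$ with $\|\theta\|\le c_1/\epsilon$, define
$$\nu_\theta(dx)=e^{\langle\theta,x\rangle-\Lambda(\theta)}\,\mathbb P(z\in dx).$$
Its characteristic function is $e^{\Lambda(\theta+i\tau)-\Lambda(\theta)}$. By Taylor's formula, this has modulus at most $e^{-\|\tau\|^2/4}$ for $\|\tau\|\le c_1/\epsilon$. Esseen's inequality gives
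$$\nu_\theta(\mathbb B(x,\epsilon))\le C\epsilon^d\quad\text{for all }x.\tag{5}$$

Let $1\le r\le c_1/(2\epsilon)$. If $\mathbb B(x,\epsilon)$ contains a point of norm greater than $2r$, take $\theta=2rx/\|x\|$. Then $\Lambda(\theta)\le3r^2$, and $\langle\theta,\cdot\rangle\ge4r^2-4r\epsilon$ on the ball. Hence, for all $x$,
$$\mathbb P(\|z\|>2r,\ \|z-x\|\le\epsilon)\le C\epsilon^de^{-r^2}.\tag{6}$$

**Step 2: A pointwise bound on the score.** Let $G$ be a standard Gaussian independent of $(y,z)$. Let $p_s$ be the density of $z_s=e^{-s}z+\sqrt{1-e^{-2s}}\,G$, and put $\epsilon_s=e^{-s}\epsilon$. We claim that there is a constant $C_*$ such that, for $s\ge s_*:=C_*\epsilon^2$ and $\|x\|\le c_1/(2\epsilon)$,
$$\|\nabla\log p_s(x)+x\|\le C\epsilon_s(1+\|x\|^2)+C\epsilon^{-1}e^{-cs/\epsilon^2}.\tag{7}$$

The cumulant function of $z_s$ is $\Lambda_s(\zeta)=\Lambda(e^{-s}\zeta)+(1-e^{-2s})\langle\zeta,\zeta\rangle/2$. It satisfies (a) with $\epsilon_s$ in place of $\epsilon$. The map $\theta\mapsto\theta+x-\nabla\Lambda_s(\theta)$ is a $\frac12$-contraction of the real ball $\|\theta\|\le2\|x\|$. Its fixed point satisfies
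$$\nabla\Lambda_s(\theta)=x,\qquad\|\theta-x\|\le2B\epsilon_s\|x\|^2.$$
Fix this $\theta$, and let $q(v)=e^{\langle\theta,v\rangle-\Lambda_s(\theta)}p_s(v)$. Then
$$\nabla\log p_s(x)+x=x-\theta+\nabla q(x)/q(x).\tag{8}$$

Choose a smooth even function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $\mathbb B(0,c_1/2)$ and supported in $\mathbb B(0,c_1)$. Write $q=q_0+q_1$, where $\hat q_0(\tau)=\chi(\epsilon_s\tau)\hat q(\tau)$.

*Low frequencies.* Put $S=\nabla^2\Lambda_s(\theta)$, so that $I/2\preceq S\preceq3I/2$. For $\|\tau\|\le c_1/\epsilon_s$, Taylor's formula gives
$$e^{-i\langle\tau,x\rangle}\hat q(\tau)=e^{-\tau^TS\tau/2+E(\tau)},\qquad|E(\tau)|\le B\epsilon_s\|\tau\|^3/6\le\|\tau\|^2/24.$$
This differs from the even function $e^{-\tau^TS\tau/2}$ by at most $C\epsilon_s\|\tau\|^3e^{-\|\tau\|^2/5}$. By Fourier inversion,
$$q_0(x)\ge c,\qquad\|\nabla q_0(x)\|\le C\epsilon_s.$$

*High frequencies.* The function $q$ is the density of $U+\sqrt{1-e^{-2s}}\,G$. Here $U$ is independent of $G$, and is a translate of $e^{-s}$ times a vector with law $\nu_{e^{-s}\theta}$. By (5), $U$ lies in any given ball of radius $\epsilon_s$ with probability at most $C\epsilon^d$. Moreover,
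$$q_1(v)=\epsilon_s^{-d}\,\mathbb E\,\mathcal K_\lambda\big((v-U)/\epsilon_s\big),\qquad\hat{\mathcal K}_\lambda(\tau)=(1-\chi(\tau))e^{-\lambda\|\tau\|^2/2},$$
where $\lambda=(e^{2s}-1)/\epsilon^2\ge2s/\epsilon^2$.

The function $\hat{\mathcal K}_\lambda$ vanishes on $\mathbb B(0,c_1/2)$. For $\lambda\ge1$, integration by parts therefore gives
$$|\mathcal K_\lambda(v)|+\|\nabla\mathcal K_\lambda(v)\|\le Ce^{-c\lambda}(1+\|v\|)^{-d-1}.$$
Summing over a grid of mesh $\epsilon_s$, we obtain
$$|q_1(x)|+\epsilon\|\nabla q_1(x)\|\le Ce^{(d+1)s-c\lambda}\le Ce^{-cs/\epsilon^2}.$$
If $C_*$ is large, then $q(x)\ge c$, and (8) gives (7).

**Step 3: The preliminary coupling.** The densities $p_s$ are smooth and positive. They satisfy $\partial_sp_s+\operatorname{div}(p_sv_s)=0$ with $v_s(x)=-\nabla\log p_s(x)-x$. For a small constant $c_2$ and $\|x\|<c_2/\epsilon$, solve
$$\partial_sT_s(x)=v_s(T_s(x)),\qquad T_{s_*}(x)=x.$$
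While $\|T_s(x)\|\le2(1+\|x\|)$, the bound (7) shows that the path has length at most $C\epsilon(1+\|x\|^2)<1+\|x\|$. So the solution never leaves that ball. As $s\to\infty$ it converges to a point $T(x)$ with
$$\|T(x)-x\|\le C\epsilon(1+\|x\|^2).$$

Liouville's formula gives $p_s(T_s(x))\det\nabla T_s(x)=p_{s_*}(x)$. Thus the injective map $T_s$ pushes $p_{s_*}\mathbf 1_{\{\|x\|<c_2/\epsilon\}}$ to a measure dominated by $p_s$. In the limit, $T$ pushes it to a measure dominated by $\varphi$. On an enlarged probability space there is therefore a standard Gaussian $Z'$ that equals $T(z_{s_*})$ whenever $\|z_{s_*}\|<c_2/\epsilon$.

Put $D=\|y-z\|+\|z-Z'\|$ and $R_1=\lfloor c_3R\rfloor$, with $c_3$ small. Let $1\le r\le R_1$. Since $\|z_{s_*}-z\|\le C\epsilon(\|z\|+\|G\|)$, the conditions $\|z\|,\|G\|\le2r$ imply
$$\|z-Z'\|\le C\epsilon r^2\le C\epsilon^\delta r^{1+\delta}.$$
Set $h=\epsilon^\delta$ and $\varrho(r)=C_1hr^{1+\delta}$, with $C_1$ large. Combine (b), (6), the bound (5) for $\theta=0$, and the independence of $G$. After covering a larger ball by balls of radius $\epsilon$, we get
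$$\mathbb P(D>\varrho(r),\ \|z-x\|\le u)\le Cu^de^{-r^2}\qquad(x\in\mathbb R^d,\ u\ge\epsilon).\tag{9}$$
Chernoff's bound gives $\mathbb P(\|z\|>R_1)\le Ce^{-cR^2}$. Together with (9) for $x=0$ and $u=r=R_1$, this yields
$$\mathbb P(D>\varrho(R_1))\le Ce^{-cR^2}.\tag{10}$$

**Step 4: The almost sure coupling.** Let $n_0$ be a large integer, let $c_4$ be small, and put $\ell(v)=\varrho(\|v\|+n_0+1)+3h$. Apply Strassen's theorem to
$$\mathcal R=\{(v,v'):\|v\|\ge c_4R\ \text{ or }\ \|v'-v\|\le\ell(v)\}.$$
It suffices to show, for each nonempty compact $A\subset\{\|v\|<c_4R\}$, that
$$\mathbb P(y\in A^+)\ge\mathbb P(Z'\in A),\qquad A^+=\{v':\|v'-v\|\le\ell(v)\text{ for some }v\in A\}.\tag{11}$$

Let $A'=\{x:\operatorname{dist}(x,A)\le2h\}$. Choose a maximal $h$-separated subset $\{\bar x_i\}$ of $\{x:\operatorname{dist}(x,A)=h\}$. It is finite and nonempty. Choose $v_i\in A$ with $\|v_i-\bar x_i\|=h$. The open balls of radius $h/2$ around the $\bar x_i$ are disjoint and lie in $A'\setminus A$. Hence
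$$\mathbb P(Z'\in A'\setminus A)\ge ch^d\sum_ie^{-3\|v_i\|^2/4}.\tag{12}$$

Suppose that $Z'\in A'$ and $y\notin A^+$. The segment from $Z'$ to $y$ then contains a point $x$ with $\operatorname{dist}(x,A)=2h$. The midpoint between $x$ and a nearest point of $A$ is at distance exactly $h$ from $A$. So $\|x-\bar x_i\|\le2h$ for some $i$.

Both $y$ and $z$ are within $D$ of $x$. It follows that
$$\ell(v_i)<\|y-v_i\|\le D+3h,\qquad\|z-\bar x_i\|\le D+2h.$$
In particular $D>\varrho(n_i)$, where $n_i=\lceil\|v_i\|\rceil+n_0$. Split according to the integer $n$ with $\varrho(n)<D\le\varrho(n+1)$. By (9) and (10),
$$\begin{aligned}\mathbb P(Z'\in A',\,y\notin A^+)&\le Ce^{-cR^2}+\sum_i\sum_{n_i\le n<R_1}\mathbb P\big(D>\varrho(n),\ \|z-\bar x_i\|\le\varrho(n+1)+2h\big)\\&\le Ce^{-cR^2}+Ch^d\sum_i\sum_{n\ge n_i}n^{2d}e^{-n^2}\\&\le Ce^{-cR^2}+Ce^{-3n_0^2/4}\,h^d\sum_ie^{-3\|v_i\|^2/4}.\end{aligned}$$

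The constants here do not depend on $n_0$ or $c_4$. For large $n_0$, the second term is at most half of the right side of (12). That right side is at least $c\epsilon^de^{-c_4^2R^2}$. So the first term is also at most half of it, provided that $c_4$ is small and $R^2\ge C\log(1/\epsilon)$. Therefore
$$\mathbb P(y\in A^+)\ge\mathbb P(Z'\in A')-\mathbb P(Z'\in A'\setminus A),$$
which is (11). ∎

### A.2 Proof of Theorem 4.1

Translate so that $x^*=0$. Since $F$ is Lipschitz, the bound in Assumption 3.2 holds globally with a larger constant. Rescaling solutions of the ODE started near $0$ gives $\|e^{tJ}\|\le\kappa e^{-\gamma t}$. Put
$$\epsilon=\sqrt{\alpha_k},\qquad t_{j,n}=t_n-t_j,\qquad\Pi_{j,n}=\prod_{i=j}^{n-1}(I+\alpha_iJ),\qquad\Theta_j=\epsilon^{-1}\alpha_j\Pi_{j+1,k}.$$
Unrolling (2) gives $\Sigma_k=\sum_{j<k}\Theta_j\Sigma_b\Theta_j^T$. By lengthening the burn-in, we may make $\epsilon$ as small, and $t_k$ and $R_k^2/\log(1/\epsilon)$ as large, as needed.

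Let $\beta=1/\alpha$ if $\xi=1$, and $\beta=\gamma/2$ otherwise. Fix $\mu\in(\beta,\gamma)$. For $j\le n$,
$$\alpha_j\le C\alpha_ne^{\beta t_{j,n}},\qquad\alpha_j\le2\alpha_{j+1},\qquad\alpha_j-\alpha_{j+1}\le C\alpha_j^2,\qquad\|\Pi_{j,n}\|\le Ce^{-\mu t_{j,n}}.\tag{13}$$
For the step-size bounds, note that $\log(\alpha_j/\alpha_{j+1})\le\xi/(j+K)$, which is at most $\beta\alpha_j$ for all but finitely many $j$. For the last bound, use the norm $\sup_{t\ge0}e^{\gamma t}\|e^{tJ}v\|$. In it, $I+\alpha_jJ$ has operator norm at most $e^{-\gamma\alpha_j}+C\alpha_j^2$.

Comparison with an integral gives $\sum_{j<k}\alpha_je^{-ct_{j,k}}\le1/c$. Hence the weights $\omega_j=C\epsilon^{-1}\alpha_je^{-\mu t_{j,k}}$ satisfy
$$\|\Theta_j\|\le\omega_j\le C\epsilon,\qquad\|\Theta_{j+1}-\Theta_j\|\le\alpha_j\omega_j,\qquad\sum_j\omega_j\le C/\epsilon,\qquad\sum_j\alpha_j\omega_j\le C\epsilon.\tag{14}$$

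We need three lemmas, which are proved in Appendix B. Write $N_1=H-F$ and $N_0=H-F-b$. In this subsection and in Appendix B, $p\ge2$ is an even integer.

**Lemma A.1.** *Let $\iota\in\{0,1\}$, $\mathcal G\in\mathcal F_l$ and $m_j=\|x_j\mathbf 1_{\mathcal G}\|_p$. Let $U_j$, $l\le j<n$, be deterministic matrices with $\|U_j\|\le u_j$ and $\|U_{j+1}-U_j\|\le\alpha_ju_j$. Then*
$$\Big\|\mathbf 1_{\mathcal G}\sum_{j=l}^{n-1}U_jN_\iota(x_j,w_j)\Big\|_p\le C\Big[\Big(p\sum_ju_j^2(\iota+m_j)^2\Big)^{1/2}+p\max_ju_j(\iota+m_j)+p\sum_j\alpha_ju_j(1+m_j)\Big].$$

**Lemma A.2.** *There are an index $l<k$ and an event $\mathcal G\in\mathcal F_l$ such that $e^{-\mu t_{l,k}}\le\epsilon^2$, $\mathbb P(\mathcal G^c)\le e^{-cR_k^2}$, and*
$$\|x_j\mathbf 1_{\mathcal G}\|_p\le C\min(1,\sqrt{p\alpha_j})\qquad(l\le j\le k,\ p\le cR_k^2).$$
*If the iteration is tame, then $\mathcal G$ is the whole space.*

**Lemma A.3.** *We have $cI\preceq\Sigma_k\preceq CI$. For $n<k$, let $z^{(n)}=\sum_{j=n}^{k-1}\Theta_jb(w_j)$. The following hold uniformly in the law of $w_{n-1}$.*

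1. *The cumulant function of $z^{(n)}$ is analytic on the complex ball $\|\zeta\|<c/\epsilon$, and its third derivative is bounded there by $C\epsilon$.*
2. *We have $\|\mathbb Ez^{(n)}\|+\big\|\mathrm{Cov}(z^{(n)})-\sum_{j=n}^{k-1}\Theta_j\Sigma_b\Theta_j^T\big\|\le C\epsilon$.*
3. *There is a constant $Q\ge d$ such that, if $t_{n,k}\le1$, then $\sup_x\mathbb P(\|z^{(n)}-x\|\le\epsilon)\le C\epsilon^dt_{n,k}^{-Q}$.*

**Step 1: Moments of the remainder.** Take $l$ and $\mathcal G$ from Lemma A.2. For an integer interval $\mathcal I\subset[l,k)$, put
$$\Delta(\mathcal I)=\sum_{j\in\mathcal I}\Theta_j\big(F(x_j)-Jx_j+N_0(x_j,w_j)\big),\qquad s(\mathcal I)=\min\Big(1,\sum_{j\in\mathcal I}\alpha_j\Big).$$
Unrolling (1) from time $l$ gives
$$y_k-z^{(l)}=\epsilon^{-1}\Pi_{l,k}x_l+\Delta([l,k)).$$

Let $p\le cR_k^2$, with $c$ small enough that Lemma A.2 applies to $2p$. On $\mathcal G$, the first term has $L^p$ norm at most $C\epsilon$. For the second term, use Assumption 3.2 on $F(x_j)-Jx_j$ and Lemma A.1 on $N_0$. With (13) and (14), this gives
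$$\|\mathbf 1_{\mathcal G}\Delta(\mathcal I)\|_p\le C\Big[\epsilon^\delta p^{(1+\delta)/2}s(\mathcal I)+p\epsilon\sqrt{s(\mathcal I)}+p\epsilon\max_{j\in\mathcal I}\min(1,\sqrt{p\alpha_j})\Big].$$
Since $\sqrt p\,\epsilon\le1$, every interval satisfies
$$\|\mathbf 1_{\mathcal G}\Delta(\mathcal I)\|_p\le C\epsilon^\delta p^{(1+\delta)/2}.\tag{15}$$
Also $\alpha_j\le s(\mathcal I)$ for $j\in\mathcal I$, so that
$$\|\mathbf 1_{\mathcal G}\Delta(\mathcal I)\|_p\le C\epsilon^\delta p^{3/2}\sqrt{s(\mathcal I)}.\tag{16}$$

**Step 2: The remainder on a small ball.** Fix $1\le r\le c_5R_k$, with $c_5$ small, and let $m_0=\lceil r^2\rceil$. For $m\ge m_0$, let $n_m$ be the smallest $n\le k$ with $t_{n,k}\le e^{-m}$. Since $t_{l,k}>1$, we have $n_m>l$.

If $n_m<k$, then $t_{n_m,k}\ge e^{-m}/3$, because $\alpha_{n_m-1}\le2\alpha_{n_m}$. If $n_m=k$, then $2\epsilon^2e^m>1$. Using Lemma A.3(3) in the first case and the trivial bound in the second, we get
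$$\mathbb P\big(\|z^{(l)}-x\|\le\epsilon\mid\mathcal F_{n_m}\big)\le C\epsilon^de^{Qm}.\tag{17}$$

Write $y_k-z^{(l)}=\sum_{m\ge m_0}\Delta_m$, where
$$\Delta_{m_0}=\epsilon^{-1}\Pi_{l,k}x_l+\Delta([l,n_{m_0})),\qquad\Delta_m=\Delta([n_{m-1},n_m))\quad(m>m_0).$$
Each $\Delta_m$ is $\mathcal F_{n_m}$-measurable. Only indices $m\le\max(m_0,1+2\log(1/\epsilon))$ contribute, and we restrict to these.

Choose an even integer $p_m\in[(Q+1)m,(Q+3)m]$. It is in the range allowed in Step 1. Put $\lambda_m=e\|\mathbf 1_{\mathcal G}\Delta_m\|_{p_m}$. By (15) for $m=m_0$ and (16) for $m>m_0$,
$$\sum_m\lambda_m\le C\epsilon^\delta\Big(m_0^{(1+\delta)/2}+\sum_{m\ge1}m^{3/2}e^{-m/2}\Big)\le C\epsilon^\delta r^{1+\delta}.$$

By Markov's inequality, the event $\mathcal G\cap\{\|\Delta_m\|>\lambda_m\}$ has probability at most $e^{-(Q+1)m}$. It belongs to $\mathcal F_{n_m}$, so (17) and a union bound give
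$$\mathbb P\big(\|y_k-z^{(l)}\|>C\epsilon^\delta r^{1+\delta},\ \|z^{(l)}-x\|\le\epsilon\big)\le\mathbb P(\mathcal G^c)+C\epsilon^d\sum_{m\ge m_0}e^{-m}\le C\epsilon^de^{-r^2}.\tag{18}$$
The last inequality uses that $c_5$ is small and $R_k^2/\log(1/\epsilon)$ is large.

**Step 3: Conclusion.** Let $\bar z$ and $V$ be the mean and covariance of $z^{(l)}$. We have $\sum_{j<l}\omega_j^2\le Ce^{-\mu t_{l,k}}\le C\epsilon^2$. So Lemma A.3 gives
$$\|\bar z\|+\|V^{1/2}-\Sigma_k^{1/2}\|\le C\epsilon,\qquad cI\preceq V\preceq CI.$$
Set $z=V^{-1/2}(z^{(l)}-\bar z)$ and $y=V^{-1/2}(y_k-\bar z)$. Condition (a) of Theorem 6.1 follows from Lemma A.3(1). Condition (b), with $R=c_5R_k$, follows from (18) by a bounded covering. In the coupling of Theorem 6.1,
$$\|y_k-\Sigma_k^{1/2}Z\|\le C\|y-Z\|+C\epsilon(1+\|Z\|),$$
which proves (3). ∎

### A.3 Proof of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Put $Y=\Sigma_k^{-1/2}y_k$, and replace $\mathcal C$ by $\Sigma_k^{-1/2}\mathcal C$. By Theorem 4.1, $\|Y-Z\|\le\ell(\|Z\|)$ on $\{\|Z\|\le c_6R_k\}$, where now $\ell(r)=C\epsilon^\delta(1+r)^{1+\delta}$.

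Let $f$ be the signed distance to $\partial\mathcal C$, positive outside $\mathcal C$. It is convex and 1-Lipschitz, and $\|\nabla f\|=1$ almost everywhere. Also $f(x)\ge\langle u,x\rangle-a$ for some unit vector $u$. Set $\Psi(h)=\mathbb P(f(Z)>h)$ and $r=4(1+a)$. For $|h|\le1+a$,
$$\Psi(h)\ge\bar\Phi(2+2a)\ge ce^{-r^2/4}.\tag{19}$$

By the co-area formula, $\Psi$ is absolutely continuous, and $-\Psi'(h)$ is the surface integral of $\varphi$ over the convex surface $\{f=h\}$. The part of a convex surface inside $\mathbb B(0,n)$ has area at most $Cn^{d-1}$. Hence the part outside $\mathbb B(0,r)$ contributes at most $Ce^{-r^2/4}\le C\Psi(h)$.

For the part inside, consider the points at distance $t\le1/r$ from the convex set $\{f\le h\}$. The metric projection is 1-Lipschitz and maps them onto $\{f=h\}$. When the image lies in $\mathbb B(0,r)$, the projection changes $\varphi$ by a bounded factor. Integrating over $t$ gives
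$$\Psi(h)\ge\frac cr\int_{\{f=h\}\cap\mathbb B(0,r)}\varphi.$$
We conclude that
$$|(\log\Psi)'(h)|\le C(1+a)\quad\text{for almost every }|h|\le1+a.\tag{20}$$

Now take $h=\ell(r)$. If the constant in $a\le cR_k$ is small, then $h\le1+a$ and $r\le c_6R_k$. Define
$$\mathcal E=\{\|Z\|>c_6R_k\}\cup\{\|Z\|>r,\ |f(Z)|\le\ell(\|Z\|)\}.$$
Apply the co-area formula and the area bound on spherical shells of unit width. Since $R_k^2/\log(1/\epsilon)$ is large, this and (19) give
$$\mathbb P(\mathcal E)\le C\epsilon^\delta e^{-r^2/4}\le C\epsilon^\delta\Psi(h).$$
Outside $\mathcal E$, the inequality $f(Z)>h$ implies $f(Y)>0$, which in turn implies $f(Z)>-h$. Therefore
$$(1-C\epsilon^\delta)\Psi(h)\le\mathbb P(Y\notin\mathcal C)\le(1+C\epsilon^\delta)\Psi(-h).$$
Together with (20), this proves (4). ∎

*Proof of Corollary 4.3.* Use the coupling of Theorem 4.1. The event $\{\|Z\|\le cR_k\}$ contributes at most $C\epsilon^\delta p^{(1+\delta)/2}$ to the $L^p$ distance. Lemma A.2 gives $\|y_k\|_{2p}\le C\sqrt p$. By Cauchy–Schwarz, the complement contributes at most
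$$C\sqrt p\,e^{-c/(p\epsilon^2)}\le Cp\epsilon\le C\epsilon^\delta p^{(1+\delta)/2}.\qquad∎$$

### A.4 Proof of Proposition 4.4

**Part 1.** Let the $w_j$ be i.i.d. standard normal, let $x_0=0$, and take
$$H(x,w)=-x+\psi(x)+w,\qquad\psi(x)=\frac12\int_0^{\max(x,0)}\min(1,s^\delta)\,ds.$$
The function $\psi$ is nonnegative, nondecreasing and convex. The assumptions hold with $\gamma=1/2$ and $J=-1$.

Let $\tilde x_j$ solve the recursion without $\psi$. Write $\tilde x_k=\epsilon\sigma G$, where $\sigma^2=\Sigma_k$ and $G$ is standard normal. Then $x_j\ge\tilde x_j$ for all $j$, and
$$x_k-\tilde x_k\ge c\alpha\sum_{k-1/\alpha\le j<k}\psi(\tilde x_j).$$
For these $j$, Gaussian regression gives $\tilde x_j=\theta_j\tilde x_k+\eta_j$. Here $\theta_j\ge c$, and $(\eta_j)$ is a centered Gaussian vector independent of $G$. The sum above is convex in $(\eta_j)$. By symmetry, it is at least its value at $\eta=0$ with conditional probability at least $1/2$.

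Put $h=c\epsilon^\delta a^{1+\delta}\le a/2$. We have shown that $y_k/\sigma\ge G$ always. Moreover, given any value $G\ge a/2$, we have $y_k/\sigma\ge G+h$ with probability at least $1/2$. The Gaussian hazard rate is at least $a/2$ on $[a-h,a]$, so
$$\mathbb P(y_k>\sigma a)\ge\tfrac12\big(\bar\Phi(a)+\bar\Phi(a-h)\big)\ge\bar\Phi(a)e^{ah/4}.$$

For the Wasserstein bound, take $a=\sqrt p$ and $\mathcal E=\{G>a\}$. Any standard normal $Z$ on an extension of this probability space satisfies $\mathbb E[Z\mid\mathcal E]\le\mathbb E[G\mid\mathcal E]$. Hence
$$\|y_k-\sigma Z\|_p\ge\mathbb P(\mathcal E)^{1/p}\,\mathbb E[y_k-\sigma G\mid\mathcal E]\ge ch.$$

**Part 2.** Take $x_0=1$ and $x_{j+1}=(1-\alpha_jg_j^2)x_j+\alpha_jg_je_j$, where all $g_j,e_j$ are independent standard normals. Given $(g_j)$, the law of $x_k$ is symmetric about $M=\prod_{j<k}(1-\alpha_jg_j^2)$. Thus $|x_k|\ge|M|$ with conditional probability at least $1/2$.

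The negative part of $\log|1-\alpha_jg_j^2|$ has mean at most $C\alpha_j$. By Markov's inequality, there is $C_3$ such that, for any $n$, the product of the factors with $j\ge n$ has modulus at least $e^{-C_3t_k}$ with probability at least $1/2$.

Take $n=\lceil(C_3+1)t_k\rceil$, which is less than $k$ for large $k$. Independently of the later factors, the event that $\alpha_jg_j^2\ge4$ for all $j<n$ has probability at least $e^{-Cn/\alpha_n}\ge e^{-Ct_k^{1+\xi}}$. When both events occur, $|M|\ge e^{t_k}$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $D_j$ be $\mathcal F_{j+1}$-measurable vectors with $\mathbb E[D_j\mid\mathcal F_j]=0$. Suppose that $\|D_j\|\le g_jL(w_j)$, where $g_j$ is $\mathcal F_j$-measurable. Then*
$$\Big\|\sum_jD_j\Big\|_p\le C\Big[p\max_j\|g_j\|_p+\Big(p\sum_j\|g_j\|_p^2\Big)^{1/2}\Big].$$

*Proof.* It suffices to treat one coordinate. Let $X$ be $\mathcal F_j$-measurable, and let $m\ge\max(\|X\|_p,2pL_0\|g_j\|_p)$. We have $\mathbb E[L(w_j)^n\mid\mathcal F_j]\le2\,n!\,L_0^n$. The binomial theorem and Hölder's inequality give
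$$\mathbb E(X+D_j)^p\le m^p\Big(1+2\sum_{n\ge2}\big(pL_0\|g_j\|_p/m\big)^n\Big)\le m^p\big(1+4p^2L_0^2\|g_j\|_p^2/m^2\big).$$
Thus $\|X+D_j\|_p^2\le m^2+8pL_0^2\|g_j\|_p^2$. Iterate this bound, starting from $m=2pL_0\max_j\|g_j\|_p$. ∎

### B.1 Proof of Lemma A.1

Let $\hat N(x,\cdot)=\sum_{i\ge1}P^iN_\iota(x,\cdot)$. The function $PL$ is bounded, and $N_\iota(x,\cdot)$ has mean zero under $\pi$. By uniform ergodicity, $\|\hat N(x,w)\|\le C(\iota+\|x\|)$ and $\hat N(\cdot,w)$ is $C$-Lipschitz. Define $D_j$ by
$$N_\iota(x_j,w_j)=D_j+\hat N(x_j,w_{j-1})-\hat N(x_j,w_j).\tag{21}$$
Then $\mathbb E[D_j\mid\mathcal F_j]=0$ and $\|D_j\|\le C(\iota+\|x_j\|)L(w_j)$. Lemma B.1 bounds $\sum_j\mathbf 1_{\mathcal G}U_jD_j$ by the first two terms of the claim.

The rest of the sum equals
$$U_l\hat N(x_l,w_{l-1})-U_{n-1}\hat N(x_{n-1},w_{n-1})+\sum_{j=l}^{n-2}\big[U_{j+1}\hat N(x_{j+1},w_j)-U_j\hat N(x_j,w_j)\big].$$
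The boundary terms are covered by the second term of the claim. Since $\|x_{j+1}-x_j\|\le\alpha_jL(w_j)(1+\|x_j\|)$, each bracket has norm at most $C\alpha_ju_jL(w_j)(1+\|x_j\|)$. The conditional $L^p$ norm of $L(w_j)$ is at most $Cp$, which gives the third term. ∎

### B.2 Proof of Lemma A.2

We first show that there is $c_0>0$ with the following property. If $p\alpha_i\le c_0$ and $\mathcal G\in\mathcal F_i$, then $m_j=\|x_j\mathbf 1_{\mathcal G}\|_p$ satisfies
$$m_j\le C\big(e^{-\mu t_{i,j}}m_i+\sqrt{p\alpha_j}\big),\qquad j\ge i.\tag{22}$$

Choose $T\ge1$ with $\kappa e^{-\gamma T}\le\frac12e^{-\mu(T+1)}$. Consider a block $[i,n]$ with $t_{i,n}\le T+1$, and put $m=\max_{i\le j\le n}m_j<\infty$. Let $X$ solve the ODE from $x_i$. For $j$ in the block,
$$x_j-X(t_{i,j})=\sum_{q=i}^{j-1}\alpha_q\big(F(x_q)-F(X(t_{i,q}))\big)+\sum_{q=i}^{j-1}\alpha_qN_1(x_q,w_q)+\mathcal O(\alpha_i\|x_i\|).$$
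Lemma A.1 and Gronwall's inequality give
$$\|\mathbf 1_{\mathcal G}(x_j-X(t_{i,j}))\|_p\le C\sqrt{p\alpha_i}\,(1+m).$$
For small $c_0$, Assumption 3.1 now yields $m\le2\kappa m_i+C\sqrt{p\alpha_i}$. If also $t_{i,n}\ge T$, it yields
$$m_n\le e^{-\mu(T+1)}m_i+C\sqrt{p\alpha_i}.$$
Iterating over blocks and using the first bound in (13) proves (22).

**Case 1: $\xi=0$.** Use (22) with $i=0$, take $\mathcal G$ to be the whole space, and let $l=\lfloor k/2\rfloor$.

In the remaining cases $\xi>0$, and (13) gives $\alpha_j\ge ce^{-\beta t_j}$.

**Case 2: Bounded iterates.** Take $l=0$ and let $\mathcal G$ be the whole space. The moment bound is trivial when $p\alpha_j>c_0$. Otherwise, apply (22) from the first index $i$ with $p\alpha_i\le c_0$. At that index $p\alpha_i\ge c$, so $m_i\le C\sqrt{p\alpha_i}$. The claim follows from (13).

**Case 3: All other cases.** Let $\eta>0$ be small, and let $i$ be the first index with $t_i\ge\eta t_k$. If $\xi<1$, then $\alpha_i\le C\alpha_k$. If $\xi=1$, then $\alpha_i\le Ck^{-\eta}$ and $R_k^2\le C\log^2k$. In both situations, $p\le cR_k^2$ implies $p\alpha_i\le c_0$.

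We claim that there is $\mathcal G\in\mathcal F_i$, with the required probability, such that
$$m_i\le Ce^{C_2\eta t_k},\tag{23}$$
where $C_2$ does not depend on $\eta$.

If the iteration is tame, then the Lipschitz constants are bounded and $\xi<1$. Gronwall's inequality gives $\|x_i\|_p\le Ce^{Ct_i}(1+pt_i)$. Also $p\le1/\alpha_k\le e^{\eta t_k}$ for large $k$. So (23) holds with $\mathcal G$ the whole space.

Otherwise, put $n=\lceil\eta t_k\rceil$ and $\tilde\alpha_j=\min(\alpha_j,\alpha_n)$. Then
$$\prod_j\frac{\alpha_j}{\tilde\alpha_j}\le\frac{(n+1)^n}{n!}\le e^n,$$
and therefore
$$\frac{1+\|x_i\|}{1+\|x_0\|}\le\prod_{j<i}\big(1+\alpha_jL(w_j)\big)\le\exp\Big(n+\sum_{j<i}\tilde\alpha_jL(w_j)\Big).$$
Thus (23) holds for $\mathcal G=\{\sum_{j<i}\tilde\alpha_jL(w_j)\le2L_0t_i\}$. By Jensen's inequality, $\mathbb E[e^{uL(w_j)/L_0}\mid\mathcal F_j]\le2^u$ for $0\le u\le1$. Chernoff's bound with parameter $1/(L_0\alpha_n)$ then gives
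$$\mathbb P(\mathcal G^c)\le e^{-t_i/\alpha_n}\le e^{-ct_k^{1+\xi}}\le e^{-cR_k^2}.$$
This proves the claim.

By (22) and (23), for $j\ge i$,
$$m_j\le C\big(e^{(C_2+\mu)\eta t_k-\mu t_j}+\sqrt{p\alpha_j}\big).$$
Put $\eta'=2(C_2+\mu)\eta/\mu$, and let $l$ be the first index with $t_l\ge\eta't_k$. For $j\ge l$, the first term is at most $e^{-\mu t_j/2}\le C\sqrt{\alpha_j}$. Since $p\alpha_j\le c_0$, the moment bound follows.

Finally, choose $\eta$ so that $\mu(1-\eta')>\beta$. Then $e^{-\mu t_{l,k}}\le\alpha_k$ for large $k$. ∎

### B.3 Proof of Lemma A.3

**Part 1.** For complex $\zeta$ with $\|\zeta\|\le c/\epsilon$, define the kernels
$$P_j(w,dw')=P(w,dw')\,e^{\langle\zeta,\Theta_jb(w')\rangle}.$$
They act on complex measures with the total variation norm. By Assumption 3.3(2) and (14), $\|P_j-P\|\le C\|\zeta\|\omega_j\le\eta$, where $\eta$ can be made small by decreasing $c$.

Let $\nu_n$ be the law of $w_{n-1}$. Recursively, let $\lambda_j$ be the total mass of $\nu_jP_j$, and set $\nu_{j+1}=\nu_jP_j/\lambda_j$. We show by induction that these measures are well defined and that $\|\nu_j\|\le2$.

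Suppose this holds up to $j$. Then $|\lambda_i-1|\le2\|P_i-P\|\le2\eta$ for $i\le j$. The measures $e_i=\nu_{i+1}-\nu_iP$ have mass zero and norm at most $C\eta$. By uniform ergodicity,
$$\|\nu_{j+1}\|=\Big\|\nu_nP^{j+1-n}+\sum_{i=n}^je_iP^{j-i}\Big\|\le1+C\eta\le2.$$

It follows that $\mathbb Ee^{\langle\zeta,z^{(n)}\rangle}=\prod_j\lambda_j$. Its logarithm $\sum_j\log\lambda_j$ is analytic, and has modulus at most $C\|\zeta\|\sum_j\omega_j\le C\epsilon^{-2}$. On the ball of half the radius, Cauchy's estimate bounds the third derivative by $C\epsilon$.

**Part 2.** Use (21) with $\iota=1$ and with $x_j$ replaced by $0$. Summation by parts and (14) give
$$\Big\|z^{(n)}-\sum_{j=n}^{k-1}\Theta_jD_j\Big\|\le C\epsilon\quad\text{almost surely.}$$
The matrix $\mathbb E[D_jD_j^T\mid\mathcal F_j]$ is a bounded function of $w_{j-1}$, and its mean under $\pi$ is $\Sigma_b$. Hence $\|\mathbb E[D_jD_j^T]-\Sigma_b\|\le C\rho_0^{j-n}$. The claim follows from the orthogonality of martingale differences and the bound $\sum_j\omega_j^2\le C$. That bound also gives $\Sigma_k\preceq CI$.

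**Part 3.** Let $\Gamma(t)=\int_0^te^{sJ}\Sigma_be^{sJ^T}ds$. By analyticity and Assumption 3.3(3), $\Gamma(t)$ is positive definite for every $t>0$. Since $\det\Gamma$ is analytic, there is $q\ge1$ such that $\Gamma(t)\succeq ct^qI$ on $[0,1]$.

Let $t=t_{n,k}\le1$. For $n\le j<k$ we have $\epsilon^2\le\alpha_j\le C\epsilon^2$. A Riemann sum comparison gives
$$\sum_{j=n}^{k-1}\Theta_j\Sigma_b\Theta_j^T\succeq\sum_{j=n}^{k-1}\alpha_j\Pi_{j+1,k}\Sigma_b\Pi_{j+1,k}^T\succeq\Gamma(t)-C\epsilon^2I.$$
Choosing $n$ with $t\in[1/2,1]$ shows that $\Sigma_k\succeq cI$.

For general $t\le1$, Part 2 gives $\mathrm{Cov}(z^{(n)})\succeq(2\lambda-C_4\epsilon)I$, where $\lambda=ct^q\le1$. Suppose that $\lambda\ge C_4\epsilon$. By Part 1, the characteristic function of $z^{(n)}$ then has modulus at most $e^{-\lambda\|\tau\|^2/4}$ for $\|\tau\|\le c\lambda/\epsilon$. Esseen's inequality gives
$$\sup_x\mathbb P(\|z^{(n)}-x\|\le\epsilon)\le C\epsilon^d\lambda^{-3d/2}.$$
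If $\lambda<C_4\epsilon$, this bound holds trivially after increasing $C$. The claim follows with $Q=3qd/2$. ∎
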